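# Minimax regret of distributed online aggregative games without monotonicity under one-way variation and differential privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies distributed online Nash equilibrium seeking in aggregative games whose constraint sets and costs change over time. The costs are bounded, Lipschitz, convex in the player's own action and smooth in an $m$-dimensional aggregate, whose form is fixed and public. No monotonicity, uniqueness of equilibrium or bound on the equilibrium path is assumed. Change is limited only by a known bound $V$ on the one-way variation, which charges lost actions and cost increases but leaves expansions and cost reductions unrestricted. Regret is the cumulative Nash gap. Over networks in which a relayed message reaches all players within $d$ rounds, we prove that the minimax regret over $T$ rounds has order $T\min\{1,(1+V)d/T\}^{2/(m+2)}$. The lower bound uses one fixed quadratic cost, and for $V=0$ its constraint sets only expand. With $d$ replaced by $d+\epsilon^{-1}\ln T$, the upper bound also holds when the messages are $\epsilon$-differentially private for each player's data in each single round. For a fixed number of players, this is optimal up to a logarithmic factor.

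## 1. Introduction

In an aggregative game, the other players affect each cost only through an average of their contributions. Cournot markets and demand response are standard examples, and distributed algorithms let the players seek an equilibrium by communicating with their neighbors [2].

When the game changes over time, the players must track an equilibrium. Existing guarantees mainly concern strongly monotone games [3,4] or zero-sum games [5,6]. They measure change by the path length of the equilibria or by two-sided variation of the costs. Results for more general games typically use a weaker criterion, such as correlated equilibrium [6] or a first-order condition [7].

The recent paper [1] measures the motion of each constraint set by the *one-way* Hausdorff distance, which is zero whenever the set expands. Its sum is the retraction of Moreau's sweeping process [8]. This suits firms that keep acquiring technologies. However, [1] also assumes strong monotonicity, and its Corollary 1 contains the terms $T^{(2-\zeta)/2}+T^{(1+\zeta)/2}(1+\Theta_T)$, where $\zeta\in(0,1)$ and $\Theta_T$ is the equilibrium path length. That bound has order at least $T^{3/4}$, and expansion alone can make it superlinear (Section 4). It is therefore natural to ask whether one-way variation is enough by itself, and at what rate. Nested sets have been studied for a single decision maker [9] and for Galerkin approximations of strongly monotone equations [10]. Those results do not cover general games.

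Without monotonicity, a static equilibrium can be sought by grid search over the aggregate [11], by calibrated forecasts [12], or by adding best responses to a restricted game [13]. Differential privacy has been combined with static aggregative games in [11,14] and with the online problem in [1]. To our knowledge, no regret bound for non-monotone games under one-way variation has been published. Our contributions, all for the class of games in Assumption 2 unless stated otherwise, are as follows.

(1) Given a bound $V$ on the one-way variation, a distributed algorithm attains regret $O(T^{m/(m+2)}((1+V)d)^{2/(m+2)})$ and never violates a constraint (Theorem 2). The constant does not depend on the number of players.

(2) No algorithm has a better worst-case order in $T$, $V$ or $d$, for any $m$ (Theorem 3). For fixed $d$, sublinear worst-case regret is thus possible exactly when $V=o(T)$. Pure expansion costs $\Theta(T^{m/(m+2)})$.

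(3) Per-round privacy of both costs and constraints does not change the exponent. It acts as an extra delay of order $1/\epsilon$, up to a logarithm, when the number of players is fixed (Theorems 1–3).

(4) In strongly monotone games with Lipschitz pseudogradient, the bound transfers to the regret used in [1] (Corollary 1). For a scalar aggregate and fixed $V$, $\epsilon$ and network, it is $O(T^{1/3}\ln^{2/3}T)$, with no path-length term.

Section 2 formulates the problem. Section 3 presents the algorithm, its privacy and regret analysis, and the lower bound. Section 4 gives two examples, and Section 5 concludes.

**Notations.** The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. We write $\Pi_{\mathcal X}$ for the projection onto $\mathcal X$, $\operatorname{conv}$ for the convex hull, $[a]_+=\max\{a,0\}$ and $Q=[-1,1]^m$.

## 2. Preliminaries and problem description

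### 2.1. Online aggregative games

There are $N\ge2$ players and rounds $t=0,\dots,T$, with $T\ge2$. In round $t$, player $i$ has a constraint set $\mathcal X_{i,t}\subseteq\mathcal U_i\subset\mathbb R^{n_i}$ and a cost $f_{i,t}(x_i,\tau(\mathbf x))$, where $\tau(\mathbf x)=\frac1N\sum_j\psi_j(x_j)$. To separate a player's own influence on the aggregate, put

$$s_i(\mathbf x)=\frac1{N-1}\sum_{j\ne i}\psi_j(x_j),\qquad J_{i,t}(x,s)=f_{i,t}\Big(x,\frac{\psi_i(x)+(N-1)s}{N}\Big).$$

The cost of player $i$ is then exactly $J_{i,t}(x_i,s_i(\mathbf x))$.

**Definition 1 (Nash gap).** For a feasible profile $\mathbf x$,

$$\operatorname{gap}_{i,t}(\mathbf x)=J_{i,t}(x_i,s_i(\mathbf x))-\min_{x\in\mathcal X_{i,t}}J_{i,t}(x,s_i(\mathbf x)).$$

A profile is a Nash equilibrium if and only if all its gaps vanish.

In round $t$, player $i$ observes $\mathcal X_{i,t}$, chooses $x_{i,t}\in\mathcal X_{i,t}$, learns the function $f_{i,t}$, and exchanges messages with its neighbors, in that order. It learns about the other players only through these messages.

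### 2.2. Differential privacy

The *transcript* consists of all messages, together with any shared random seed. All other randomness is independent across players.

**Definition 2 (Per-round privacy, cf. [1,15]).** Two inputs are adjacent if they differ only in the pair $(f_{i,t},\mathcal X_{i,t})$ of one player in one round. An algorithm is $(\epsilon,\delta)$-differentially private if the transcript laws $\mathbb P,\mathbb P'$ of any adjacent inputs satisfying Assumption 2 obey

$$\mathbb P(\mathcal O)\le e^\epsilon\mathbb P'(\mathcal O)+\delta$$

for every event $\mathcal O$. We take $\epsilon\in(0,\infty]$, where $\epsilon=\infty$ means that no privacy is required.

### 2.3. Graph theory

Messages travel along the edges of a possibly time-varying graph, which does not depend on the game.

**Assumption 1.** There is a known integer $d\ge1$ such that a message relayed by everyone who holds it reaches all players within any $d$ consecutive rounds.

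If the graph is connected in every round, as in [1], one may take $d=N-1$.

### 2.4. Problem description

**Assumption 2.** There are known constants $B,L,E$ and $q$ such that:

(1) $\mathcal U_i$ and $\mathcal X_{i,t}$ are nonempty, compact and convex;

(2) $\psi_i(x)=\chi_i(H_ix)$, where $H_i:\mathcal U_i\to[-1,1]^q$ is affine, $\chi_i:[-1,1]^q\to Q$, and both maps are fixed, public and $E$-Lipschitz;

(3) on $\mathcal U_i\times Q$, the function $J_{i,t}$ satisfies $|J_{i,t}|\le B$, is $B$-Lipschitz in each argument and is convex in $x$, and $\nabla_sJ_{i,t}$ exists and is $L$-Lipschitz in $s$.

For affine $\psi_i$, take $q=m$ and let $\chi_i$ be the identity. An arbitrary Lipschitz $\psi_i:\mathcal U_i\to Q$ is covered with $q=\max_i n_i$.

**Definition 3 (One-way variation).** Let

$$\gamma_{i,t}=\max_{x\in\mathcal X_{i,t}}\ \min_{x'\in\mathcal X_{i,t+1}}\|x-x'\|,\qquad \eta_{i,t}=\max_{\mathcal U_i\times Q}\,[J_{i,t+1}-J_{i,t}]_+ ,$$

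and $V_T=\max_i\sum_{t=0}^{T-1}(\gamma_{i,t}+\eta_{i,t})$.

**Assumption 3.** $V_T\le V$ for a known $V\ge0$.

The performance measure is the expected dynamic regret

$$R_{i,T}=\sum_{t=1}^T\mathbb E\,\operatorname{gap}_{i,t}(\mathbf x_t).$$

Unlike the regret in [1], it does not require a distinguished equilibrium.

## 3. Main results

In the algorithm and its analysis, $C$ denotes constants that depend only on $m,q,B,L,E$.

We first describe what the players report. Let $G=\lceil B+L\sqrt m\rceil$ and $\mathcal D=[-1,1]^q\times[-G,G]^m$. For $\xi=(b,g)\in\mathcal D$, define

$$
\begin{aligned}
\tilde J_{i,t}(x,s)&=J_{i,t}(x,s)-\tfrac L2\|s\|^2,\\
\Lambda_{i,t}(x,\xi)&=\max_{s\in Q}\{\tilde J_{i,t}(x,s)-\langle g,s\rangle\}+\|H_ix-b\|,\\
P_{i,t}(\xi)&=\min_{x\in\mathcal X_{i,t}}\Lambda_{i,t}(x,\xi).
\end{aligned}\tag{1}
$$

Passing from $J$ to $\tilde J$ changes no gap. A triple $(b,g,c)$ with $P_{i,t}(b,g)\le c$ can be read as an offer: player $i$ can deliver $b$ at shifted cost at most $c+\langle g,s\rangle$, including a penalty for missing $b$.

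We have $|P_{i,t}|\le M:=\lceil B+Lm/2+mG+2\sqrt q\rceil$. Put

$$p=m+2q+2,\qquad \mathcal K=\mathcal D\times[-M,M]^{q+2}\subset\mathbb R^p,\qquad \mathcal K_T=\mathcal K\cap T^{-1}\mathbb Z^p,$$

and choose

$$w=\max\Big\{d,\Big\lceil\frac{2(p+1)(p+2)\ln(3MT)}{\epsilon}\Big\rceil\Big\},\qquad r=\min\Big\{1,\frac{w(1+V)}T\Big\}^{1/(m+2)}.\tag{2}$$

Reports pass through the following mechanism $\mathcal M$. Given $w$ points of $\mathcal K$, the *depth* of $z\in\mathcal K_T$ is the least number of them whose deletion leaves $z$ at $\|\cdot\|_\infty$-distance more than $1/T$ from the convex hull of the rest. The distance to the empty set is infinite. The mechanism outputs $z$ with probability proportional to $\exp(\epsilon\operatorname{depth}(z)/2)$. For $\epsilon=\infty$, it rounds its first input to $\mathcal K_T$. An output is *accurate* if it is within $1/T$, in $\|\cdot\|_\infty$, of the convex hull of the inputs.

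---

**Algorithm 1. Private offer-table algorithm**

*Initialization.* Epoch $k\ge1$ is $I_k=\{(k-1)w+1,\dots,kw\}$. Partition $[-G-1,G+1]^m$ into a family $\mathcal Y$ of at most $Cr^{-m}$ cubic cells of side at most $r$. The public table of player $i$ holds one entry $(\xi_i^Y,c_i^Y)=(b_i^Y,g_i^Y,c_i^Y)$ for each $Y\in\mathcal Y$, initially $(0,0,M)$. Three copies of the tables are kept. For each $k$, the following steps use copy $k\bmod 3$.

*Step 1 (start of epoch $k$).* By a common deterministic rule, find probability vectors $\lambda_i$ on $\mathcal Y$ with supports $S_i$, $|S_i|\le q+1$, such that

$$
\begin{gathered}
\bar\xi_i=(\bar b_i,\bar g_i)=\sum_Y\lambda_i(Y)\xi_i^Y,\qquad \hat s_i=\frac1{N-1}\sum_{j\neq i}\chi_j(\bar b_j),\\
S_i\subseteq\arg\min_{Y}\{c_i^Y+\langle g_i^Y,\hat s_i\rangle\}.
\end{gathered}\tag{3}
$$

*Step 2 (during epoch $k$).* Player $i$ chooses $x_i^\circ$ attaining $P_{i,(k-1)w}(\bar\xi_i)$ and plays $x_{i,t}=\Pi_{\mathcal X_{i,t}}(x_i^\circ)$.

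*Step 3 (during epoch $k+1$).* For each $t\in I_{k+1}$, player $i$ finds a minimizer $\xi_{i,t}$ of $P_{i,t}(\xi)+\langle g,\hat s_i\rangle$ on $\mathcal D$, with a fixed tie-breaking rule. It forms

$$\zeta_{i,t}=\big(\xi_{i,t},\ P_{i,t}(\xi_{i,t}),\ (P_{i,t}(\xi_i^Y))_{Y\in S_i}\big)\in\mathcal K,$$

padded with zeros if necessary. Its $k$th report is $(\hat b_i,\hat g_i,\hat c_i,(\hat c_i^Y)_{Y\in S_i})=\mathcal M((\zeta_{i,t})_{t\in I_{k+1}})$.

*Step 4 (during epoch $k+2$).* The reports are relayed to everyone. For each $i$, set $c_i^Y\leftarrow\hat c_i^Y$ for $Y\in S_i$. Then overwrite the entry of the cell containing $\hat s_i-\hat g_i$ with $(\hat b_i,\hat g_i,\hat c_i)$.

---

Step 1 is always solvable. Map $(\lambda_i)_i$ to the set of all tuples of probability vectors supported on the minimizers in (3). This correspondence has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point. Carathéodory's theorem reduces each support to at most $q+1$ cells without changing $\bar b_i$, and hence without changing any forecast $\hat s_j$.

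**Remark 1.** Solving a restricted game and adding a best response follows column generation and oracle methods [13,16]. Indexing offers by $s-g$ is Minty's parametrization [17], and a similar device underlies Dudley's approximation of convex bodies [18]. Interleaved copies are a standard treatment of delay [19]. The mechanism $\mathcal M$ is a variant of the exponential mechanism [20] with Tukey depth, as used in [21].

### 3.1. Privacy analysis

**Lemma 1.** *Let $\epsilon<\infty$. Changing one input of $\mathcal M$ changes the probability of any output by a factor of at most $e^\epsilon$. The output is accurate with probability at least $1-T^{-2}$.*

**Proof.** A deletion set for one list of inputs, together with the changed index, is a deletion set for the other list. Each depth therefore changes by at most 1. Each weight and the normalizing sum change by a factor of at most $e^{\epsilon/2}$, which proves the first claim.

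Consider the convex hulls obtained by deleting fewer than $w/(p+1)$ inputs. Any $p+1$ of them share an input, so by Helly's theorem all of them share a point. A nearest point of $\mathcal K_T$ has depth at least $w/(p+1)$. Inaccurate outputs have depth 0, so their total probability is at most

$$(3MT)^p\exp\Big(-\frac{\epsilon w}{2(p+1)}\Big)\le T^{-2}.\qquad\square$$

For $\epsilon=\infty$, every output is accurate.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 is $(\epsilon,0)$-differentially private in the sense of Definition 2.*

**Proof.** The transcript is a function of the reports. The tables, supports and forecasts are functions of earlier reports, and the actions enter no message. Fix all the reports and write their probability as a product of conditional probabilities. The pair $(f_{i,t},\mathcal X_{i,t})$ enters at most one factor, and only through the single input $\zeta_{i,t}$. Lemma 1 bounds the change in that factor. □

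**Remark 2.** Theorem 1 does not need Assumption 3. By group privacy, running the algorithm with $\epsilon/W$ protects any $W$ rounds of a player jointly. As in [1], a per-round guarantee does not hide data that persist over the whole horizon.

### 3.2. Regret analysis

Fix a player and drop the index $i$. For the analysis only, freeze the data after round $T$ and complete all four steps for $k=1,\dots,K$, where $K=\lceil T/w\rceil$. Put

$$v_t(s)=\min_{x\in\mathcal X_t}\tilde J_t(x,s),\qquad A_t=\sum_{t'<t}\big((B+E)\gamma_{t'}+\eta_{t'}\big).$$

Then $A_t\le A_T\le CV$ for all $t$.

**Lemma 2.** *Under Assumption 2:*

*(a) $P_t$ is convex and $C$-Lipschitz on $\mathcal D$.*

*(b) $\min_{\xi\in\mathcal D}\{P_t(\xi)+\langle g,s\rangle\}=v_t(s)$ for $s\in Q$.*

*(c) If $t'\le t$ and $x$ attains $P_{t'}(\xi)$, then*

$$\Lambda_t(\Pi_{\mathcal X_t}(x),\xi)\le P_{t'}(\xi)+A_t-A_{t'}.$$

*In particular, $P_t(\xi)-A_t$ and $v_t(s)-A_t$ are nonincreasing in $t$.*

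**Proof.** The function $\Lambda_t$ is jointly convex in $(x,\xi)$ and uniformly Lipschitz in $\xi$. Minimizing over the convex set $\mathcal X_t$ gives (a).

By (1),

$$\tilde J_t(x,s)+\|Hx-b\|\le\Lambda_t(x,\xi)+\langle g,s\rangle.\tag{4}$$

Since $\tilde J_t(x,\cdot)$ is concave, both sides equal $\tilde J_t(x,s)$ at $\xi=(Hx,\nabla_s\tilde J_t(x,s))\in\mathcal D$. This gives (b).

Successive projections show that $x$ is within $\sum_{j=t'}^{t-1}\gamma_j$ of $\mathcal X_t$. Moreover, $\Lambda_t$ is $(B+E)$-Lipschitz in $x$, and $\Lambda_t\le\Lambda_{t'}+\sum_{j=t'}^{t-1}\eta_j$. This gives (c). □

An old offer can become too optimistic. We next bound this effect by the number of cells times the variation. Let $S_k$ be the player's support in epoch $k$. For $Y\in S_k$, let $\ell(k,Y)$ be the last earlier epoch of the same copy whose support contained $Y$, or 0 if there is none. Define

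$$\sigma_{k,Y}=A_{(k+1)w}-A_{\ell(k,Y)w},\qquad \sigma_k=\sum_{Y\in S_k}\sigma_{k,Y}.$$

Since $\ell(k,Y)\le k-1$, we have $\sigma_k\ge A_{(k+1)w}-A_{(k-1)w}$.

**Lemma 3.** *Under Assumptions 1 and 2, $\sum_{k\le K}\sigma_k\le6|\mathcal Y|A_T$. If all reports of the player are accurate, the entries present at the start of epoch $k$ satisfy*

$$P_t(\xi^Y)\le c^Y+\sigma_{k,Y}+C/T\qquad\big(Y\in S_k,\ (k-1)w\le t\le(k+1)w\big).\tag{5}$$

**Proof.** Fix a copy and a cell, and split

$$\sigma_{k,Y}=\big(A_{(k+1)w}-A_{kw}\big)+\big(A_{kw}-A_{\ell(k,Y)w}\big).$$

Over the epochs of this copy with $Y\in S_k$, each part sums to at most $A_T$. Summing over the three copies and all cells gives the first claim.

An initial entry satisfies (5) because $P_t\le M$. Any other entry was last modified by a report $k'$ with $\ell(k,Y)\le k'\le k-3$. It is therefore within $1/T$ of a convex combination of pairs $(\xi'_{t'},P_{t'}(\xi'_{t'}))$ with $t'\in I_{k'+1}$. Here $\xi'_{t'}=\xi_{t'}$ if the entry was overwritten, and $\xi'_{t'}=\xi^Y$ if only its price was updated. For these $t'$, Lemma 2(c) gives $P_t\le P_{t'}+\sigma_{k,Y}$. Now (5) follows from Lemma 2(a). □

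For $t\in I_k$, let $\hat s$ and $\bar b$ be the player's quantities from (3), and define

$$e_t=\tilde J_t(x_t,\hat s)-v_t(\hat s)+\|Hx_t-\bar b\|.$$

This is the gap against the forecast plus the delivery error. It satisfies $0\le e_t\le C$.

**Lemma 4.** *Under Assumptions 1–3, suppose $w\le T$ and all reports of the player are accurate. Then, whatever the other players report,*

$$\sum_{t=1}^Te_t\le C\big(w(1+V)r^{-m}+Tr^2\big).$$

**Proof.** Fix $k$ and $t\in I_k$. Using the table at the start of epoch $k$ and the $k$th report, put

$$U_k=\min_Y\{c^Y+\langle g^Y,\hat s\rangle\},\qquad D_k=U_k-\hat c-\langle\hat g,\hat s\rangle.$$

By (4), Lemma 2(c), convexity of $P_{(k-1)w}$, (5) and (3),

$$
\begin{aligned}
\tilde J_t(x_t,\hat s)+\|Hx_t-\bar b\|&\le P_{(k-1)w}(\bar\xi)+\langle\bar g,\hat s\rangle+\sigma_k\\
&\le\sum_Y\lambda(Y)\big(c^Y+\langle g^Y,\hat s\rangle\big)+2\sigma_k+C/T\\
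&=U_k+2\sigma_k+C/T.
\end{aligned}\tag{6}
$$

Accuracy of the report and Lemma 2(b),(c) give

$$\hat c+\langle\hat g,\hat s\rangle\le\max_{t'\in I_{k+1}}v_{t'}(\hat s)+C/T\le v_t(\hat s)+\sigma_k+C/T.$$

Here it matters that the report uses rounds *after* epoch $k$, since only increases of $v_t$ are controlled. Combining the two estimates,

$$e_t\le D_k+3\sigma_k+C/T.\tag{7}$$

To sum the $D_k$, let $y_Y$ be the center of $Y$ and define the potential

$$\Phi=\sum_{\text{copies}}\ \sum_{Y\in\mathcal Y}\Big(c^Y+\langle g^Y,y_Y\rangle+\tfrac12\|g^Y\|^2\Big).$$

All entries are bounded, so $|\Phi|\le C|\mathcal Y|$ at all times. For any $c,g,y$,

$$c+\langle g,y\rangle+\tfrac12\|g\|^2=c+\langle g,\hat s\rangle+\tfrac12\|y+g-\hat s\|^2-\tfrac12\|y-\hat s\|^2.\tag{8}$$

Take $y$ to be the center of the cell overwritten by report $k$. Its old entry satisfies $c+\langle g,\hat s\rangle\ge U_k$. Its new entry satisfies $\|y+\hat g-\hat s\|^2\le mr^2/4$. By (8), the term of this cell decreases by at least $D_k-mr^2/8$, whatever the sign of that number.

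For every other $Y\in S_k$, accuracy and (5) give $\hat c^Y-c^Y\le\sigma_{k,Y}+C/T$. No other entry changes. If $\Phi_k$ denotes the potential after $k$ updates, it follows that

$$D_k\le\Phi_{k-1}-\Phi_k+\sigma_k+mr^2/8+C/T.\tag{9}$$

Insert (9) into (7), sum over all rounds of the $K$ epochs, and apply Lemma 3:

$$\sum_{t=1}^Te_t\le Cw\big(|\mathcal Y|(1+A_T)+Kr^2+K/T\big).$$

The claim follows from $|\mathcal Y|\le Cr^{-m}$, $A_T\le CV$ and $wK\le2T$. □

**Theorem 2.** *Under Assumptions 1–3, all actions of Algorithm 1 are feasible, and every player satisfies*

$$R_{i,T}\le C\,T\min\Big\{1,\ \frac{(1+V)(d+\epsilon^{-1}\ln T)}{T}\Big\}^{2/(m+2)},\tag{10}$$

*where $C$ depends only on $m,q,B,L,E$.*

**Proof.** Feasibility follows from Step 2. By (2), $w\le C(d+\epsilon^{-1}\ln T)$. If $w(1+V)>T$, then (10) holds because every gap is at most $2B$.

Otherwise, the bound in Lemma 4 equals $2CTr^2$. By Lemma 1, a given player makes some inaccurate report with probability at most $1/T$. Since $e_{i,t}\le C$ and $Tr^2\ge1$, we obtain $\mathbb E\sum_te_{i,t}\le CTr^2$ for every $i$.

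The gap is a $2B$-Lipschitz function of $s$, and

$$\|s_i(\mathbf x_t)-\hat s_i\|\le\frac E{N-1}\sum_{j\ne i}\|H_jx_{j,t}-\bar b_j\|.$$

Hence

$$\operatorname{gap}_{i,t}(\mathbf x_t)\le e_{i,t}+\frac{2BE}{N-1}\sum_{j\ne i}e_{j,t}.\tag{11}$$

Summing and taking expectations proves (10). □

**Remark 3.** Each player originates one report of $O(\ln T)$ bits per epoch and relays up to $N$ of them. Step 1 is a fixed-point problem, and we do not claim that it is easy in general.

For affine $\psi_i$ and fixed $m$, it can be replaced by a computation polynomial in $N$ and $T$. An error $C/T$ in the last line of (6) is harmless, so the weights may be restricted to multiples of $1/T$. Then $\sum_i\bar b_i$ has at most $(2NT^2+1)^m$ possible values. Given this total, $\hat s_i$ depends only on $\lambda_i$, so the admissible weights of each player can be listed. Dynamic programming over partial sums decides whether they can produce the total. Rounding an exact solution shows that some total succeeds.

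**Corollary 1.** *In addition to Assumptions 1–3, let each pseudogradient $F_t$ be $\mu$-strongly monotone and $L'$-Lipschitz on $\mathcal X_t=\prod_i\mathcal X_{i,t}$, with equilibrium $\mathbf x_t^*$. Write $\varphi_{i,t}(\mathbf x)=f_{i,t}(x_i,\tau(\mathbf x))$. Then the regret of [1] satisfies*

$$\sum_{t=1}^T\mathbb E\big[\varphi_{i,t}(x_{i,t},\mathbf x^*_{-i,t})-\varphi_{i,t}(\mathbf x_t^*)\big]\le R_{i,T}+\frac{4L'^2}{\mu^2}\sum_{j=1}^NR_{j,T}.$$

*For fixed $N$ and $L'/\mu$, it therefore has at most the order in (10).*

**Proof.** Drop $t$ and put $\mathbf x^+=\Pi_{\mathcal X}(\mathbf x-F(\mathbf x)/L')$. The descent lemma gives $\operatorname{gap}_j(\mathbf x)\ge\frac{L'}2\|x_j-x_j^+\|^2$. Adding the variational inequalities for $\mathbf x^+$ and $\mathbf x^*$ gives

$$\langle F(\mathbf x)-F(\mathbf x^*)-L'(\mathbf x-\mathbf x^+),\ \mathbf x^*-\mathbf x^+\rangle\ge0.$$

Thus $\mu\|\mathbf x-\mathbf x^*\|\le2L'\|\mathbf x-\mathbf x^+\|$, and

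$$\|\mathbf x-\mathbf x^*\|^2\le\frac{8L'}{\mu^2}\sum_j\operatorname{gap}_j(\mathbf x).$$

Integrating the $i$th block of $F$ from $x_i^*$ to $x_i$, once against $\mathbf x_{-i}$ and once against $\mathbf x^*_{-i}$, gives

$$\varphi_i(x_i,\mathbf x_{-i}^*)-\varphi_i(\mathbf x^*)\le\operatorname{gap}_i(\mathbf x)+L'\|x_i-x_i^*\|\,\|\mathbf x_{-i}-\mathbf x^*_{-i}\|.$$

The last term is at most $\frac{L'}2\|\mathbf x-\mathbf x^*\|^2$. □

**Remark 4.** Corollary 1 does not contain the result of [1]. That paper allows time-varying $\psi_i$, does not assume small cost increases, and needs only one gradient step and one consensus step per round.

**Corollary 2.** *Let $\epsilon=\infty$, $q=m$ and each $\chi_i$ be the identity. Keep Assumptions 1–3, but drop convexity of $\mathcal X_{i,t}$ and of $J_{i,t}(\cdot,s)$. Then a variant of Algorithm 1 satisfies (10) with an additional term $CT/N$.*

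**Proof.** After Step 1, the Shapley–Folkman lemma gives cells $Y_i\in S_i$ with $\|\sum_i(b_i^{Y_i}-\bar b_i)\|_\infty\le2m$. Replace $\lambda_i$ by the point mass at $Y_i$, but keep the forecasts $\hat s_i$. Use any nearest point as the projection.

Lemmas 3 and 4 use convexity only to average over $\lambda_i$ and over the inputs of $\mathcal M$. Both averages now consist of one term, so the lemmas remain valid. The rounding adds at most $(2m+2)/(N-1)$ to each coordinate of the forecast error, and hence at most $C/N$ to (11). □

### 3.3. Lower bound analysis

We construct expanding sets that move all approximate equilibria through a grid, with an unpredictable choice at each move. Hiding a fixed point in a field of small displacements goes back to [22]. Here every change of the field must also result from adding feasible actions. In this subsection, $w$ and $r$ are chosen afresh.

All players have actions $x=(y,u,a,\omega)$ in

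$$\mathcal U=Q_0\times Q\times Q_0\times[-m,m],\qquad Q_0=[-\tfrac12,\tfrac12]^m,$$

with the same fixed contribution and cost:

$$\psi(x)=y+a,\qquad J(x,s)=\|y-s\|^2+\omega-\langle u,s\rangle.\tag{12}$$

This corresponds to $f(x,\tau)=J(x,(N\tau-\psi(x))/(N-1))$. Assumption 2(2),(3) hold with $q=m$ and constants depending only on $m$.

Let $n\ge24$ be an integer, and put

$$r=\frac1n,\qquad Z=Q\cap r\mathbb Z^m,\qquad\nu=\frac1{4m+6},\qquad\kappa=2^{-m-4}\nu.$$

A *state* is a pair $(l,z^*)\in\{0,\dots,n^2-1\}\times Z$, and states are ordered lexicographically. For $z\in Z$, let $\theta_j(z)$ be $1$, $0$ or $-1$ according as $(z_1^*,\dots,z_j^*)$ is lexicographically greater than, equal to or less than $(z_1,\dots,z_j)$. The state generates the points

$$\pi^{l,z^*}(z)=\Big(z,\ \ \nu r\,\theta(z),\ \ \tfrac12\|z\|^2-\nu r^2\Big[(2m+1)l+\sum_j\theta_j(z)\Big]\Big),\qquad z\in Z.$$

They lie in $Q\times Q_0\times[-m,m]$. Each $\theta_j(z)$ is nondecreasing in $z^*$, and $|\sum_j\theta_j(z)|\le m$. This gives the following property.

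**(P)** For each $z$, the point of an earlier state either equals the point of a later state or has last coordinate larger by at least $\nu r^2$.

A set $\mathcal I$ of at least $N/4$ players is called *informed*. In state $(l,z^*)$, each informed player has the constraint set $Q_0\times\operatorname{conv}\mathcal P$. Here $\mathcal P$ consists of all points of the current state and any points of earlier states. Every other player has the set $Q_0\times\{0\}$.

**Lemma 5.** *If $\|z^*\|_\infty\le1/4$, every feasible profile satisfies*

$$\frac1N\sum_i\operatorname{gap}_i(\mathbf x)\ge\kappa^2r^2\,\frac{|\{i:\|y_i-z^*\|_\infty\ge3r\}|}N.$$

**Proof.** We may assume that the average gap is at most $\kappa^2r^2$. Write $s_i=s_i(\mathbf x)$ and $\tau=\tau(\mathbf x)$, and put

$$\alpha_i=y_i-\Pi_{Q_0}(s_i),\qquad\beta_i=\Pi_{Q_0}(s_i)-s_i.$$

Then $\operatorname{gap}_i\ge\|\alpha_i\|^2+\Delta_i$, where $\Delta_i\ge0$ is the excess of $\omega_i-\langle u_i,s_i\rangle$ over its feasible minimum. In particular, $\frac1N\sum_i\|\alpha_i\|\le\kappa r$.

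Every feasible action has $\|a_i\|_\infty\le\nu r$, so also $\|\beta_i\|_\infty\le\nu r$. The identities $N(\tau-s_i)=\alpha_i+\beta_i+a_i$ and $\sum_is_i=N\tau$ now give

$$\|s_i-\tau\|_\infty\le2\nu r\quad\text{for all }i,\qquad\sum_i(\alpha_i+\beta_i+a_i)=0.\tag{13}$$

We claim that $\|\tau-z^*\|_\infty<r$. Suppose not, and define $\rho\in\mathbb R^m$ by $\rho_j=2^{m-j}\operatorname{sign}(z_j^*-\tau_j)$. If the $j$th coordinate of $\beta_i$ is nonzero, that of $s_i$ exceeds $1/2$ in absolute value. By (13), $\tau_j$ has the same sign as that coordinate of $s_i$, and $|\tau_j|>1/4$. Thus $\langle\rho,\beta_i\rangle\ge0$, and (13) yields

$$\frac1N\sum_i\langle\rho,a_i\rangle\le2^m\kappa r=\frac{\nu r}{16}.\tag{14}$$

Write each informed player's $(u_i,a_i,\omega_i)$ as a convex combination of $\mathcal P$. Draw $i\in\mathcal I$ uniformly, and then draw a point with these weights. Call the point *good* if it is a current point $\pi^{l,z^*}(z)$ with $\|z-\tau\|_\infty<r$.

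Every other point has excess at least $\nu r^2$ in the objective $\omega-\langle u,s_i\rangle$. For a point that is not current, this follows from (P). For a current point with $|z_j-\tau_j|\ge r$, move $z_j$ one grid step toward $\tau_j$. By (13), this lowers $\frac12\|z-s_i\|^2$ by at least $(\frac12-2\nu)r^2$. It changes $\sum_j\theta_j$ by at most $2m$. The objective therefore falls by at least

$$\big(\tfrac12-2\nu-2m\nu\big)r^2=\nu r^2.$$

The expected excess is at most $4\kappa^2r^2$. Hence the drawn point fails to be good with probability at most $4\kappa^2/\nu$.

A good point has $z\ne z^*$, by our supposition. Let $j$ be the first index at which they differ. The earlier coordinates of $\theta(z)$ vanish. Since $|z_j^*-z_j|\ge r>|z_j-\tau_j|$, we have $\theta_j(z)=\operatorname{sign}(z_j^*-\tau_j)$. Therefore

$$\langle\rho,\theta(z)\rangle\ge2^{m-j}-\sum_{j'>j}2^{m-j'}=1.$$

For any other point, the corresponding inner product is at least $-2^m$. Since uninformed players have $a_i=0$,

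$$\frac1N\sum_i\langle\rho,a_i\rangle\ge\frac{\nu r}4\Big(1-(2^m+1)\frac{4\kappa^2}\nu\Big)\ge\frac{\nu r}8.$$

This contradicts (14) and proves the claim.

It follows that $\|\Pi_{Q_0}(s_i)-z^*\|_\infty<2r$ for all $i$. A player with $\|y_i-z^*\|_\infty\ge3r$ thus has $\operatorname{gap}_i\ge\|\alpha_i\|^2\ge r^2$. □

**Theorem 3.** *For every $m\ge1$ there is $c_m>0$ with the following property. Let a fixed graph contain disjoint sets $\mathcal I,\mathcal I'$ of at least $N/4$ players each, at graph distance $d_0\ge1$. For every $T\ge2$, $V\ge0$ and $(\epsilon,\delta)$-differentially private distributed algorithm, there is an input with the fixed cost (12), polytopic constraint sets and $V_T\le V$ such that*

$$\frac1N\sum_{i=1}^NR_{i,T}\ge c_m\,T\min\Big\{1,\ \frac{1+V}T\Big(d_0+\frac1{N(\epsilon+\delta)}\Big)\Big\}^{2/(m+2)}.$$

*The case $\epsilon=\infty$ is included. Message sizes and computation are unrestricted.*

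**Proof.** Set

$$w=\max\Big\{d_0,\Big\lfloor\frac1{2N(\epsilon+\delta)}\Big\rfloor\Big\}\ \ge\ \frac15\Big(d_0+\frac1{N(\epsilon+\delta)}\Big).$$

Consider the pairs of points of $Z\cap[0,1/4]^m$ that agree in the first $m-1$ coordinates and have last coordinates $12jr$ and $(12j+6)r$ for an integer $j$. There are at least $(n/96)^m$ such pairs. List them so that both members of each pair lexicographically precede both members of the next.

A *cycle* runs through this list once for each $l=0,\dots,n^2-1$. Each pair occupies a *stage* of $w$ rounds, in which $z^*$ is one of its two members, chosen by a fresh fair coin. The set $\mathcal P$ consists of the points of the states visited so far in the cycle, together with those of the least state. The least state alone defines the constraint sets in round 0.

Within a cycle, the sets only expand. Starting a new cycle costs at most $D=\operatorname{diam}\mathcal U$ in one-way variation. We can therefore use

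$$1+\lfloor V/D\rfloor\ge\frac{1+V}{1+D}$$

cycles. Choose the least $n\ge24$ such that $w\,96^{-m}n^{m+2}(1+V)/(1+D)\ge T$. The stages then cover the horizon, and for some $c'_m>0$,

$$r^2\ge c_m'\min\{1,\,w(1+V)/T\}^{2/(m+2)}.\tag{15}$$

Fix a round and a player $i\in\mathcal I'$, and condition on the coins of earlier stages. We show that the laws of $y_i$ under the two values of the current coin have total variation distance at most $1/2$.

If $w=d_0$, the laws coincide, because no message depending on this coin reaches $i$ before its last action in the stage.

Otherwise $Nw(\epsilon+\delta)\le1/2$. By causality, we may give the two inputs a common continuation after the stage. They then differ in at most $Nw$ player-round pairs. One adjacent change moves the transcript law by at most $1-e^{-\epsilon}+\delta\le\epsilon+\delta$ in total variation, so the two transcript laws are within $1/2$. Given the transcript, the law of player $i$'s action depends only on its own data, which are the same in both inputs. This proves the claim.

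The two targets are $6r$ apart, so their open $\|\cdot\|_\infty$-balls of radius $3r$ are disjoint. Consequently $\|y_i-z^*\|_\infty\ge3r$ with probability at least $1/4$. Since $|\mathcal I'|\ge N/4$, Lemma 5 shows that the expected average gap is at least $\kappa^2r^2/16$ in every round. Sum over the rounds, apply (15), and fix coins for which the regret is at least its mean. □

**Remark 5.** Join players $i$ and $j$ when $|i-j|\le k$, and let $\mathcal I,\mathcal I'$ be the first and last $\lceil N/4\rceil$ players. Then $d=\lceil(N-1)/k\rceil$ and $d_0\ge d/2$. Varying $k$ gives every order of $d$ between 1 and $N-1$. For any class in Assumption 2 whose constants admit (12), the non-private minimax regret over networks satisfying Assumption 1 with $d\le N-1$ is therefore

$$\Theta\Big(T\min\{1,(1+V)d/T\}^{2/(m+2)}\Big),$$

uniformly in $N$. For fixed $N$ and $\delta\le\epsilon$, the private bounds differ by a factor $O((\ln T)^{2/(m+2)})$. Theorem 3 makes no claim about the smaller class of monotone games.

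## 4. Illustrative examples

The following examples are analytical. No numerical simulation is reported.

**A Cournot market with economies of scale.** Two firms each choose an output $a_i$ and an input expense $k_i$ from a compact convex production set $\mathcal X_{i,t}\subseteq[0,1]^2$. The price is $3-a_1-a_2$, and the operating cost is $2a_i-\frac34a_i^2$. Thus

$$J((a,k),s)=\tfrac14a^2+as-a+k.$$

Assumption 2 holds with $m=1$. The Jacobian of the pseudogradient is symmetric and has the eigenvalue $-1/2$, so the game is not monotone. On $[0,1]\times\{0\}$, the outputs $(1,0)$, $(0,1)$ and $(2/3,2/3)$ are all equilibria. Nevertheless, for any sequence of expanding production sets, Theorem 2 gives regret $O(T^{1/3})$ without privacy and $O(T^{1/3}\ln^{2/3}T)$ for fixed $\epsilon$.

**Expansion with a long equilibrium path.** Zigzags of the following kind are familiar for nested sets [9]. Let every player have cost $\frac12\|x\|^2$ on $\operatorname{conv}\{z_0,\dots,z_t\}$, where

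$$z_t=\big((-1)^t/\sqrt T,\ 3-2t/T\big).$$

For $t'<t$, we have $\langle z_t,z_{t'}-z_t\rangle\ge-2/T+2(t-t')/T\ge0$, so $z_t$ is the equilibrium action. The game is strongly monotone and $V_T=0$, but $\Theta_T\ge2\sqrt T$. The bound in Corollary 1 of [1] is then superlinear for every step-size exponent, whereas Corollary 1 above gives a sublinear bound.

## 5. Conclusion

For aggregative games that are convex in each player's own action and smooth in the aggregate, a known sublinear bound on the one-way variation is enough for sublinear cumulative Nash gap on a fixed network. Neither monotonicity nor a path-length condition is needed. The dimension of the aggregate fixes the minimax exponent at $m/(m+2)$, and per-round differential privacy leaves this exponent unchanged. The logarithmic gap in the private rate, its dependence on the number of players, and the exact rate for monotone games of fixed aggregate dimension are not settled here.

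## References

[1] Source article on differentially private distributed online aggregative games with time-varying constraints (title and authors omitted in the available copy).

[2] J. Koshal, A. Nedić, U.V. Shanbhag, Distributed algorithms for aggregative games on graphs, Oper. Res. 64 (2016).

[3] B. Duvocelle, P. Mertikopoulos, M. Staudigl, D. Vermeulen, Multiagent online learning in time-varying games, Math. Oper. Res. 48 (2023).

[4] Y.-H. Yan, P. Zhao, Z.-H. Zhou, Fast rates in time-varying strongly monotone games, ICML, 2023.

[5] M. Zhang, P. Zhao, H. Luo, Z.-H. Zhou, No-regret learning in time-varying zero-sum games, ICML, 2022.

[6] I. Anagnostides, I. Panageas, G. Farina, T. Sandholm, On the convergence of no-regret learning dynamics in time-varying games, NeurIPS, 2023.

[7] Distributed first-order Nash equilibrium seeking in online nonconvex games under heavy-tailed noise, arXiv:2612.06993, 2026.

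[8] J.J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space, J. Differential Equations 26 (1977).

[9] D. Sarkar, A. Chakrabartty, Nested convex-body chasing for online optimization with evolving feasible sets, arXiv:2608.29074, 2026.

[10] M. Feischl, D. Niederkofler, Quasi-orthogonality is a geometric property, arXiv:2611.25919, 2026.

[11] R. Cummings, M. Kearns, A. Roth, Z.S. Wu, Privacy and truthful equilibrium selection for aggregative games, WINE, 2015.

[12] S.M. Kakade, D.P. Foster, Deterministic calibration and Nash equilibrium, J. Comput. System Sci. 74 (2008).

[13] T. Kroupa, T. Votroubek, Multiple oracle algorithm to solve continuous games, arXiv:2109.04178, 2021.

[14] M. Ye, G. Hu, L. Xie, S. Xu, Differentially private distributed Nash equilibrium seeking for aggregative games, IEEE Trans. Automat. Control 67 (2022).

[15] C. Dwork, A. Roth, The algorithmic foundations of differential privacy, Found. Trends Theor. Comput. Sci. 9 (2014).

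[16] J.D. Fuller, W. Chung, Dantzig–Wolfe decomposition of variational inequalities, Comput. Econ. 25 (2005).

[17] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962).

[18] R.M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, J. Approx. Theory 10 (1974).

[19] M.J. Weinberger, E. Ordentlich, On delayed prediction of individual sequences, IEEE Trans. Inform. Theory 48 (2002).

[20] F. McSherry, K. Talwar, Mechanism design via differential privacy, FOCS, 2007.

[21] A. Beimel, S. Moran, K. Nissim, U. Stemmer, Private center points and learning of halfspaces, COLT, 2019.

[22] M.D. Hirsch, C.H. Papadimitriou, S.A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, J. Complexity 5 (1989).
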